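# Stable Attribution Methods as Noise-adding Methods of Saliency Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** SmoothGrad averages saliency maps over noisy copies of an input. Seo et al. (2018) expanded it in higher-order derivatives and conjectured a link between such derivatives and attributions defined by axioms. We establish a precise link for every regular, linear, symmetric attribution method that ignores unused features. First, three properties are equivalent: the method is stable uniformly in the dimension; it can be estimated from a dimension-free number of model queries; it is a weighted average of saliency maps under conditionally independent noise. Second, for continuous noise, plain averaging is optimal up to a constant factor, even against adaptive algorithms that see derivatives of all orders. It follows that every stable method, except a rescaled saliency map, responds to feature interactions of every order. Shapley values with a Gaussian or uniform baseline turn out to be noise-adding methods, and their optimal error from $q$ queries is $\Theta(\log q/\sqrt q)$.

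## 1. Introduction

An attribution method tells how much each input feature contributes to a prediction. Such methods are designed in two ways. One starts from axioms and arrives at the Shapley value (Shapley, 1953; Lundberg & Lee, 2017) or Integrated Gradients (Sundararajan et al., 2017). The other starts from the gradient and repairs it by adding noise to the input, as SmoothGrad (Smilkov et al., 2017) and VarGrad (Adebayo et al., 2018) do.

Seo et al. (2018) suspected that the two ways meet. They wrote the noise-adding methods as series of higher-order partial derivatives, and conjectured that these derivatives are related to attributions that obey sensible axioms.

This leaves two gaps. We do not know whether adding noise is one heuristic among many or is forced by some principle. Nor do we know whether a cleverer use of the model, with adaptive queries or explicit higher derivatives, would do better than averaging.

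We close both gaps for linear attribution methods. The idea is to treat a method as a single rule defined in every dimension, and to ask that its stability not deteriorate as features are added. Our contributions are the following.

- We prove that the stable methods, the methods computable at a dimension-free cost, and the noise-adding methods are the same class. We compute the stability constant exactly.
- For every such method with continuous noise, we determine the optimal error from $q$ queries up to a constant factor. Averaging independent weighted gradients attains it.
- We deduce a precise form of the conjecture of Seo et al. and characterizations of SmoothGrad and Integrated Gradients. We also find exactly which independent baselines make Shapley values computable at a dimension-free cost.

## 2. Notation

Let $S:\mathbb R^d\to\mathbb R$ be the score of one class. We take $S$ in $\mathcal F_d$, the space of smooth functions whose partial derivatives of each order $\ge1$ are bounded. The saliency map is $M=\nabla S$. The norm $\|\cdot\|$ is Euclidean, and $\mathrm{Lip}(S)=\sup_z\|M(z)\|$. We write $z^{i\to t}$ for $z$ with its $i$-th coordinate replaced by $t$.

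The input to be explained is $x\in\mathcal X^d$, where $\mathcal X\subset\mathbb R$ is a finite set of feature values, such as grey levels. Often one value suffices for all real inputs. A method that commutes with translations is described by $\mathcal X=\{0\}$, applied to $S(x+\cdot)$. A method with a baseline $b$ that commutes with coordinatewise affine maps is described by $\mathcal X=\{1\}$, applied to $S(b+(x-b)\odot\cdot)$.

A *noise law* is a family $\mu=(\mu_a)_{a\in\mathcal X}$ of probability measures on $\mathbb R$. The noise laws form a Polish space $\mathcal P$ under weak convergence. The notation $Z\sim\mu_x$ means that the coordinates $Z_j\sim\mu_{x_j}$ are independent. The added noise is $Z-x$.

We also view $\mu$ as a measure on $\Omega=\mathcal X\times\mathbb R$, and write
$$\mu(g)=\sum_a\int g(a,t)\,\mu_a(dt),\qquad \|g\|_\mu=\mu(g^2)^{1/2}.$$
The section of $A\subset\Omega$ at $a$ is $A_a$. For $u\in\mathbb R^{\mathcal X}$ we put $(ug)(a,t)=u_a\,g(a,t)$.

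## 3. Related Works

### 3.1. Previous Works on Attribution Methods

**Theory of Noise-adding Methods.** After the Taylor analysis of Seo et al. (2018), Agarwal et al. (2021) identified SmoothGrad with a continuous variant of LIME. Han et al. (2022) described several methods as local function approximations. These works begin with particular methods and find what they have in common. We need the converse direction.

**Axiomatic Representations.** In cost sharing, Friedman & Moulin (1999) represent the share of player $i$ as an integral of the $i$-th partial derivative, and Friedman (2004) obtains mixtures of path methods. Lundstrom & Razaviyayn (2023) characterize Integrated Gradients along these lines. Taimeskhanov & Garreau (2025) also represent linear attributions by measures. These general representations allow a separate measure for each feature, so they do not say when one backward pass can serve all features.

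The closest precedent for our approach is Dubey et al. (1981), who classify semivalues of cooperative games through exchangeability over an unlimited supply of players. We borrow that idea, together with the sampling proof of de Finetti's theorem (Diaconis & Freedman, 1980).

**Stability and Cost.** Lin et al. (2023) bound the response of removal-based attributions to changes of the model. Musco & Witter (2025) estimate Shapley values to fixed accuracy from $O(d\log d)$ evaluations. Expected Gradients (Erion et al., 2021) uses backward passes, but it averages Integrated Gradients, which agrees with the Shapley value only in special cases (Hama et al., 2022).

Our lower bound uses the classical device of random signs (Novak, 1988). Its conclusion is not automatic, since adaptivity does help in some linear randomized problems (Heinrich, 2024).

### 3.2. Brief Reviews on Our Three Topics

**Axioms.** A *method* assigns a vector $\Phi(S,x)\in\mathbb R^d$ to every $d\ge1$, $S\in\mathcal F_d$ and $x\in\mathcal X^d$, subject to four axioms.

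- **(A1) Linearity.** $\Phi(S,x)$ is linear in $S$.
- **(A2) Symmetry.** Permuting the features in both $S$ and $x$ permutes $\Phi(S,x)$.
- **(A3) Dummy.** If $S'(z,z_{d+1})=S(z)$, then $\Phi(S',(x,a))=(\Phi(S,x),0)$.
- **(A4) Regularity.** There is a constant $B$ with $|\Phi_i(S,x)|\le B\,\mathrm{Lip}(S)$ for all $d,S,x,i$. For fixed $d$ and $x$, $\Phi(S_k,x)\to0$ if $\mathrm{Lip}(S_k)$ is bounded and $S_k$ vanishes on the centred ball of radius $k$.

The saliency map, Gradient\*Input, SmoothGrad, Integrated Gradients, occlusion, and Shapley values with an independent baseline of finite mean all satisfy these axioms.

**Stability and Cost.** The stability constant is
$$\Lambda=\sup\{\|\Phi(S,x)\|:\ d\ge1,\ x\in\mathcal X^d,\ \mathrm{Lip}(S)\le1\}.$$
The method is *stable* if $\Lambda<\infty$. Two models whose saliency maps are everywhere $\varepsilon$-close then receive $\Lambda\varepsilon$-close attributions, in every dimension.

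A *query* at $z\in\mathbb R^d$ returns the germ of $S$ at $z$, and hence its value and all its derivatives there. The optimal error from $q\ge1$ queries is
$$e_q=\sup_{d,x}\ \inf_{\mathcal A}\ \sup_{\mathrm{Lip}(S)\le1}\mathbb E\,\|\mathcal A(S)-\Phi(S,x)\|.$$
The infimum is over randomized adaptive algorithms that make at most $q$ queries. Their other computation is unrestricted.

**Noise-adding Methods.** Let $\pi$ be a probability measure on $\mathcal P$. Let $v_\mu(a,t)$ be a jointly measurable weight with $\mathbb E_{\mu\sim\pi}\|v_\mu\|_\mu<\infty$. The associated *noise-adding method* is
$$\Phi_i(S,x)=\mathbb E_{\mu\sim\pi}\,\mathbb E_{Z\sim\mu_x}\big[v_\mu(x_i,Z_i)\,M_i(Z)\big].\tag{1}$$
One draws a noise law, perturbs the features independently, and computes one saliency map. Each entry is then weighted using only the clean and noisy values of its own feature. SmoothGrad is the case $\mu_a=\mathcal N(a,\sigma^2)$, $v=1$.

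## 4. Rethinking Axioms with Exchangeability

### 4.1. Motivation

The axioms mention no noise, and they do not imply stability. Consider occlusion, $\Phi_i=S(x)-S(x^{i\to0})$, at $x=(1,\dots,1)$. The score $S(z)=(1+\|z-x\|^2)^{1/2}$ is 1-Lipschitz, but its attribution has norm $(\sqrt2-1)\sqrt d$. Occlusion is also evaluated one feature at a time. SmoothGrad has neither drawback. This suggests three questions.

- Which methods are stable?
- Which methods can be computed at a cost independent of the dimension?
- Can adaptivity or higher-order derivatives lower that cost?

The proofs are in the Appendix.

### 4.2. Every Stable Method Adds Noise

**Theorem 1.** *For a method satisfying (A1)–(A4), the following are equivalent.*

- *(a) It is stable.*
- *(b) $e_q<\infty$ for some $q$.*
- *(c) $e_q\to0$ as $q\to\infty$.*
- *(d) It is a noise-adding method.*

*In that case every representation (1) satisfies*
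$$\Lambda=\sup_{\|u\|=1}\mathbb E_{\mu\sim\pi}\|u\,v_\mu\|_\mu.\tag{2}$$

*Proof.* See Appendix C. ∎

When $|\mathcal X|=1$, Equation (2) reads $\Lambda=\mathbb E\|v_\mu\|_\mu$.

### 4.3. No Algorithm Beats Averaging

The cost of a noise-adding method is governed by the weight it puts on rare noise values. Define
$$\tau_q=\sup_{\|u\|=1}\mathbb E_{\mu\sim\pi}\sup\Big\{\|u\,v_\mu\mathbf 1_A\|_\mu:\ \mu_a(A_a)<\tfrac1{2q}\text{ for all }a\Big\}.\tag{3}$$
Call the method *diffuse* if the measure $v_\mu\mu$ has no atoms for $\pi$-almost every $\mu$. An *$n$-sample average* is the mean of $n$ independent draws of the vector inside (1), for some choice of mixing measure and weight. It uses $n$ nonadaptive gradient evaluations.

**Theorem 2.** *For every noise-adding method and all $q,n\ge1$:*

- *(i) $e_q\ge\tau_q/2$.*
- *(ii) Some $n$-sample average has expected error at most $\big(\tau_q+\Lambda\sqrt{2q|\mathcal X|/n}\big)\mathrm{Lip}(S)$ for all $d,S,x$.*
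- *(iii) If the method is diffuse, $\Lambda$ may be replaced by $\tau_q$ in (ii). In particular,*
$$\tfrac12\,\tau_q\le e_q\le\big(1+\sqrt{2|\mathcal X|}\big)\,\tau_q .$$

*Proof.* See Appendix D. ∎

For a diffuse method with $|\mathcal X|=1$, averaging is within a factor 5 of the best algorithm. For any stable method, if some algorithm reaches error $\varepsilon$ with $q$ queries, then averaging reaches error $3\varepsilon$ with $\lceil2q|\mathcal X|\Lambda^2/\varepsilon^2\rceil$ samples.

## 5. Discussions

### 5.1. Observations on Our Theorems

The corollaries below are proved in Appendix E.

**Higher-order Derivatives.** Call $S$ a *pure interaction of order $k$* at $x$ if there are $k$ features such that $S(z)=0$ whenever $z_j=x_j$ for at least one of them. A partial derivative of such a score vanishes at $x$ unless it involves all $k$ features.

**Corollary 1.** *A stable method either has the form $\Phi_i(S,x)=c(x_i)M_i(x)$, or gives a nonzero attribution to some pure interaction of order $k$, for every $k$.*

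The conjecture of Seo et al. is informal, and Corollary 1 is one precise version of it. Stability is needed, because occlusion ignores every pure interaction of order 2.

**SmoothGrad.** Rotation equivariance makes the noise Gaussian.

**Corollary 2.** *Let $\mathcal X=\{0\}$, and suppose $\Phi(S\circ R,0)=R^\top\Phi(S,0)$ for all orthogonal $R$. Then there is a finite signed measure $\kappa$ on $[0,\infty)$ with*
$$\Phi(S,0)=\int\mathbb E_{Z\sim\mathcal N(0,\sigma^2I)}[M(Z)]\,\kappa(d\sigma).$$

**Integrated Gradients.** Among complete methods, exactly one is the most stable.

**Corollary 3.** *Let $\mathcal X=\{1\}$, and suppose $\sum_i\Phi_i(S,\mathbf 1)=S(\mathbf 1)-S(0)$ for all $S$. Then $\Lambda\ge1$, with equality if and only if $\Phi(S,\mathbf 1)=\int_0^1M(t\mathbf 1)\,dt$.*

**Shapley Values.** Suppose that a removed feature of value $a$ is replaced by an independent draw from a baseline law $\nu_a$ with finite mean. Let $\Phi$ be the Shapley value of the game that assigns to each set of kept features the expected score. Let $F_a$ be the distribution function of $\nu_a$, and let $p_a$ be the density of its absolutely continuous part. With $0/0=0$, put
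$$H_a=\int\frac{(F_a(t)-\mathbf 1_{t\ge a})^2}{p_a(t)}\,dt,\qquad w(a,t)=\frac{F_a(t)-\mathbf 1_{t\ge a}}{p_a(t)}.$$
We reset $w(a,\cdot)$ to zero on a Lebesgue-null set that contains $a$ and carries the singular part of $\nu_a$. Let $\mu^r_a=(1-r)\delta_a+r\nu_a$, which replaces each feature with probability $r$.

**Corollary 4.** *The Shapley value has $\Lambda=2\max_a\sqrt{H_a}$. If this is infinite, then $e_q=\infty$ for all $q$. If it is finite, then*
$$\Phi_i(S,x)=\int_0^1\mathbb E_{Z\sim\mu^r_x}\big[w(x_i,Z_i)\,M_i(Z)\big]\,\frac{dr}{r}.\tag{4}$$
*If moreover $|w|\le W$ and $\Phi\ne0$, there is $c>0$ such that, for all large $q$,*
$$c\,\frac{\log q}{\sqrt q}\le e_q\le W\,\frac{2+\log q}{\sqrt q}.$$

The weight is bounded for nondegenerate Gaussian baselines, because the Mills ratio is bounded on a half-line. For the uniform baseline on $[0,1]\supset\mathcal X$, we have $w(a,t)=t-\mathbf 1_{t\ge a}$ for $t\in[0,1]\setminus\{a\}$, so $W=1$. A finitely supported baseline other than $\delta_a$ has $H_a=\infty$.

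The upper bound is attained by averaging $q$ repetitions of the following steps.

1. Draw $\log r$ uniformly from $[-\log q,0]$.
2. Replace each feature by a baseline draw with probability $r$, obtaining $Z$.
3. Run one backward pass and return $(\log q)\,w(x_i,Z_i)M_i(Z)$ for all $i$.

### 5.2. Comparison with Previous Discussions

Table 1 places familiar methods in our classification.

*Table 1. Noise laws and weights. The variables $t$ and $r$ are uniform on $[0,1]$. Rows with a zero baseline assume $\mathcal X\neq\{0\}$.*

| Method | $\mu_a$ | $v$ | Stable? | Interactions of every order? |
|---|---|---|---|---|
| Saliency map | $\delta_a$ | $1$ | √ | × |
| Gradient\*Input | $\delta_a$ | $a$ | √ | × |
| Integrated Gradients, zero baseline | $\delta_{ta}$ | $a$ | √ | √ |
| SmoothGrad | $\mathcal N(a,\sigma^2)$ | $1$ | √ | √ |
| Shapley, Gaussian or uniform baseline | $\mu_a^r$ | $w/r$ | √ | √ |
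| Shapley, zero baseline | none | none | × | √ |
| Occlusion, zero baseline | none | none | × | × |

**Multiplication with Input.** Seo et al. asked why this multiplication should be needed. It is one choice of the weight $v$. Stability does not require it. Completeness with a zero baseline requires it on average: the score $S(z)=z$ in dimension one gives $\mathbb E[v_\mu(a,Z)]=a$.

**Gradient.** When the moments exist, Taylor's theorem expands (1) into terms
$$\mathbb E\big[v_\mu(x_i,Z_i)(Z-x)^s\big]\,D^sM_i(x)/s!$$
over multi-indices $s$, plus a remainder. So the series that Seo et al. found for SmoothGrad is the general shape of a stable method. The coefficient of $M_i(x)$ is the mean weight. For the Shapley value with baseline $\mathcal N(a,\sigma^2)$, the weight is odd about $a$ and this coefficient is zero. That attribution is independent of the gradient in the sense that Seo et al. established for VarGrad.

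**Higher-order Derivative.** Seo et al. considered direct evaluation of their series intractable. Theorem 2 shows that little is lost. Even free access to all derivatives improves the worst-case error of a diffuse method by only a constant factor.

### 5.3. Limits of the Results

VarGrad, DeepLIFT and $\epsilon$-LRP are not linear functionals of the score, so they are not classified here. Stability and cost are worst-case notions over Lipschitz scores and over all dimensions. An unstable method can still behave well on a narrower class of models. We make no claim about visual quality.

## 6. Conclusions

Among regular, linear, symmetric attribution methods that ignore unused features, stability forces the noise-adding form, and so does computability at a dimension-free cost. For continuous noise, averaging weighted gradients is the best way to evaluate such a method, up to a constant. The axiomatic and the noise-adding approaches therefore describe the same stable methods. A corresponding classification of quadratic attributions, which would include VarGrad, is left open.

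# Appendix

## A. Notation Table

| Symbol | Meaning |
|---|---|
| $C_c^\infty$ | Smooth functions with compact support |
| $\lVert m\rVert_{TV}$ | Total variation of a signed measure |
| $\overline{\mathbb R}$ | One-point compactification of $\mathbb R$ |
| $\overline{\mathcal P}$ | Families $(\mu_a)_{a\in\mathcal X}$ of probability measures on $\overline{\mathbb R}$ |
| $\chi$ | A fixed smooth even function into $[0,1]$, equal to 1 on $[-1,1]$ and 0 outside $[-2,2]$ |
| $I_D$ | The features $\mathcal X\times\{1,\dots,D\}$, where feature $(a,j)$ has input value $a$ |
| $L_z$ | The empirical noise law $\big(D^{-1}\sum_j\delta_{z_{aj}}\big)_{a\in\mathcal X}$ |
| $\bar u$ | The unit vector in $\mathbb R^{\mathcal X}$ with equal positive entries |

## B. Lemmata

For $S\in\mathcal F_d$, the functions $S_k(z)=S(z)\chi(\|z\|/k)$ lie in $C_c^\infty$ and equal $S$ on the ball of radius $k$. Their Lipschitz constants are bounded, since $S$ grows at most linearly. So $\Phi(S_k,x)\to\Phi(S,x)$ by (A1) and (A4). By dominated convergence, a formula that expresses $\Phi_i(S,x)$ as an integral of $\nabla S$ against a finite measure extends from $C_c^\infty$ to $\mathcal F_d$. We call this the *cutoff argument*.

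A *derivative form* of $\Phi$ consists of a probability measure $\pi$ on $\mathcal P$ and a measurable family of signed measures $m_\mu=(m_{\mu,a})_a$ on $\Omega$, with $\mathbb E_\pi\|m_\mu\|_{TV}<\infty$, such that
$$\Phi_i(S,x)=\mathbb E_{\mu\sim\pi}\int\mathbb E_{Z\sim\mu_x}\big[M_i(Z^{i\to t})\big]\,m_{\mu,x_i}(dt).\tag{5}$$
Equation (1) is the case $m_\mu=v_\mu\mu$.

**Lemma 1.** *Every method has a derivative form.*

*Proof.* Fix $a\in\mathcal X$. Take the features $I_D$ and one more feature, indexed by $0$, with input value $a$. By (A4), the functional $\nabla T\mapsto\Phi_0(T)$ on gradients of functions $T\in C_c^\infty$ has norm at most $B$. The Hahn–Banach and Riesz theorems give a vector measure $V=(V_j)$, of total variation at most $B$ for the Euclidean norm, with
$$\Phi_0(T)=\sum_j\int\partial_jT\,dV_j.$$
By the cutoff argument this holds for all scores $T$. By Cauchy–Schwarz, the sum of $\|V_j\|_{TV}$ over the $D$ features of $I_D$ with a given value is at most $B\sqrt D$.

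Let $S\in C_c^\infty(\mathbb R^d)$, $x_1=a$ and $D\ge d$. Choose distinct $j_2,\dots,j_d\in I_D$ with values $x_2,\dots,x_d$, uniformly at random. Put $T(z)=S(z_0,z_{j_2},\dots,z_{j_d})$. By (A2) and (A3), $\Phi_1(S,x)=\Phi_0(T)$ for every choice.

Now average over the choices. The terms $j\ne0$ contribute at most $dB\,\mathrm{Lip}(S)/\sqrt D$. Sampling the indices with replacement changes their law by $O(d^2/D)$ in total variation. Hence, as $D\to\infty$,
$$\Phi_1(S,x)=\int\Psi_S(L_z,z_0)\,V_0(dz)+o(1),\qquad \Psi_S(\mu,t)=\mathbb E_{Z\sim\mu_x}M_1(Z^{1\to t}).$$
Extend $M_1$ by zero to $\overline{\mathbb R}^d$. Then $\Psi_S$ is continuous on the compact metrizable space $\overline{\mathcal P}\times\overline{\mathbb R}$. The images of $V_0$ under $z\mapsto(L_z,z_0)$ have total variation at most $B$ and depend only on $a$ and $D$. Let $\Gamma_a$ be a weak\* limit of a subsequence. Then
$$\Phi_1(S,x)=\int\Psi_S\,d\Gamma_a$$
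for all $d$, all $S\in C_c^\infty(\mathbb R^d)$ and all $x$ with $x_1=a$.

It remains to remove the mass at infinity. The set $t=\infty$ contributes nothing, since $\Psi_S$ vanishes there. Add $\ell$ new features of each value, and multiply $S$ by $\chi(z_j/k)$ for each new feature $j$. Letting $k\to\infty$ and using (A3) and (A4) gives
$$\Phi_1(S,x)=\int\Psi_S\prod_{b\in\mathcal X}\mu_b(\mathbb R)^\ell\,d\Gamma_a.$$
Letting $\ell\to\infty$, we may restrict $\Gamma_a$ to $\mathcal P\times\mathbb R$.

Together the $\Gamma_a$ form a finite signed measure $\Gamma$ on $\mathcal P\times\Omega$. If $\Gamma=0$, take $m=0$. Otherwise disintegrate $\Gamma=\pi(d\mu)\,m_\mu$, where $\pi$ is the normalized marginal of $|\Gamma|$. The cutoff argument and (A2) give (5). ∎

From now on, fix any derivative form, a unit vector $u\in\mathbb R^{\mathcal X}$ and $\alpha>0$. Call $A\subset\Omega$ *small for $\mu$* if $\mu_a(A_a)<\alpha$ for all $a$. When $\alpha=2$, every set is small.

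Consider the sets $J\subset\Omega$ whose sections are finite, possibly empty, unions of compact intervals with rational endpoints. For each $J$, fix a countable uniformly dense subset of $C_c^\infty(\operatorname{int}J)$ that contains $0$. This gives countably many *test pairs* $(J,g)$. The sets
$$U_{J,g}=\{\mu\in\mathcal P:\ \|g\|_\mu<1,\ J\text{ is small for }\mu\}$$
are open, by the portmanteau theorem. Define the nonnegative measurable function
$$N_{u,\alpha}(\mu)=\sup\{m_\mu(ug):\ (J,g)\text{ is a test pair with }\mu\in U_{J,g}\}.$$

**Lemma 2.** *If $um_\mu$ is not absolutely continuous with respect to $\mu$, then $N_{u,\alpha}(\mu)=\infty$. If $um_\mu=y\mu$, then*
$$N_{u,\alpha}(\mu)=\sup\{\|y\mathbf 1_A\|_\mu:\ A\text{ is Borel and small for }\mu\}.$$

*Proof.* Let $A$ be small. Let $\gamma$ be a bounded Borel function that vanishes off $A$ and has $\|\gamma\|_\mu<1$. Choose a compact $A'\subset A$ with $|m_\mu|(A\setminus A')$ arbitrarily small. Since $A'$ is compact and small, some small $J$ contains it in its interior. The test functions for $J$ approximate $\gamma\mathbf 1_{A'}$ in $L^2(\mu+|m_\mu|)$. Therefore $N_{u,\alpha}(\mu)\ge m_\mu(u\gamma)$.

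In the first case, take a $\mu$-null set $A$ with $m_\mu(u\mathbf 1_A)\ne0$, and let $\gamma$ be an arbitrary multiple of $\mathbf 1_A$. In the second case, take $\gamma$ proportional to $y\mathbf 1_{A\cap\{|y|\le k\}}$ and let $k\to\infty$. The reverse inequality is Cauchy–Schwarz with $A=J$. ∎

The next lemma is the main construction. The score reads the noise law off the empirical distribution of its input, and then uses the gradient pattern best suited to that law. Random signs keep its value small, so switching between patterns costs almost no gradient.

**Lemma 3.** *Let $0\le s<\mathbb E_\pi N_{u,\alpha}$. There are $c\in\mathbb R^{\mathcal X}$ with $\|c\|>s$, an integer $\ell$, and for every $D$ a family of scores $S_\eta$ on the features $I_D$, indexed by $\eta\in\{\pm1\}^{I_D}$, with the following properties.*

1. *$\mathrm{Lip}(S_\eta)\le1+O(D^{-1/4})$, uniformly in $\eta$.*
2. *For uniformly random $\eta$, $\ \mathbb E\big\|\Phi(S_\eta)-D^{-1/2}(c_a\eta_{aj})_{a,j}\big\|\to0$ as $D\to\infty$.*
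3. *Fix a point $z$, a value $a$, and all signs $\eta_{bj}$ with $b\ne a$. As the remaining signs vary, $S_\eta$ has at most $2^{\alpha D}(2D+1)^\ell$ different germs at $z$.*

*Proof.* **Choice of patterns.** By monotone convergence, there are finitely many test pairs $(J_k,g_k)$ and disjoint Borel sets $C_k\subset U_{J_k,g_k}$ with
$$\sum_k\mathbb E_\pi\big[\mathbf 1_{C_k}(\mu)\,m_\mu(ug_k)\big]>s.$$
The finite measure $\|m_\mu\|_{TV}\,\pi(d\mu)$ is regular. So we may take the $C_k$ compact, and choose disjoint open sets $O_k$ with $C_k\subset O_k\subset U_{J_k,g_k}$ and with $O_k\setminus C_k$ of arbitrarily small measure.

The topology of $\mathcal P$ is generated by the maps $\mu\mapsto\mu(\psi)$ for $\psi\in C_c^\infty(\Omega)$. Hence each point of $C_k$ has a bump function into $[0,1]$ that equals 1 near that point, has closed support in $O_k$, and is a smooth function of finitely many $\mu(\psi)$. Take a finite subcover and put $\theta_k=1-\prod(1-\text{bump})$. Then $0\le\theta_k\le1$, $\theta_k=1$ on $C_k$, and the closed support of $\theta_k$ lies in $O_k$. Define
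$$c_a=\sum_k\mathbb E_\pi\Big[\theta_k(\mu)\int g_k(a,t)\,m_{\mu,a}(dt)\Big].$$
If the sets $O_k\setminus C_k$ have small enough measure, then $\|c\|\ge\langle u,c\rangle>s$.

**The scores.** The functions $h_k(a,t)=\int_{-\infty}^tg_k(a,t')\,dt'$ are bounded. Put
$$G_k(z)=D^{-1/2}\sum_{a,j}\eta_{aj}h_k(a,z_{aj}),\qquad S_\eta(z)=\sum_k\theta_k(L_z)\,D^{1/4}\sin\big(D^{-1/4}G_k(z)\big).$$
This score is smooth with bounded derivatives. Since $\partial_{aj}\theta_k(L_z)=O(1/D)$, we have, uniformly in $z$ and $\eta$,
$$\sqrt D\,\partial_{aj}S_\eta(z)=\eta_{aj}\sum_k\theta_k(L_z)\cos\big(D^{-1/4}G_k(z)\big)\,g_k(a,z_{aj})+O(D^{-1/4}).\tag{6}$$

**Property 1.** At most one $k$ has $\theta_k(L_z)\ne0$. For this $k$,
$$D^{-1}\sum_{a,j}g_k(a,z_{aj})^2=\|g_k\|_{L_z}^2<1.$$
The error terms in (6) add $O(D^{-1/4})$ to the norm of the gradient.

**Property 2.** Insert (6) into (5) for the feature $(a,j)$, and write $Z'=Z^{(a,j)\to t}$. An empirical mean of $D$ independent bounded variables has variance $O(1/D)$, and changing one variable moves it by $O(1/D)$. Thus
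$$\mathbb E_Z|\theta_k(L_{Z'})-\theta_k(\mu)|=O(D^{-1/2}),$$
uniformly in $\mu$ and $t$. Also $|1-\cos(D^{-1/4}G_k)|\le D^{-1/4}|G_k|$, and $\mathbb E_\eta G_k(z)^2=O(1)$ uniformly in $z$. Minkowski's inequality and $\mathbb E_\pi\|m_\mu\|_{TV}<\infty$ now give
$$\mathbb E_\eta\big(\sqrt D\,\Phi_{aj}(S_\eta)-c_a\eta_{aj}\big)^2=O(D^{-1/2}).$$
Divide by $D$ and sum over the $|\mathcal X|D$ features.

**Property 3.** If $L_z$ lies in no $O_k$, then $S_\eta$ vanishes near $z$. Otherwise $L_z$ lies in exactly one $O_k$, and the germ of $S_\eta$ is determined by the germ of $G_k$.

Since $J_k$ is small for $L_z$, fewer than $\alpha D$ indices $j$ have $(a,z_{aj})\in J_k$. Every other $z_{aj}$ lies in one of the open intervals that make up $\mathbb R\setminus(J_k)_a$, and $h_k(a,\cdot)$ is constant on each of them. Let $\ell$ bound the number of these intervals over all $k$ and $a$. The germ is then determined by fewer than $\alpha D$ individual signs and by at most $\ell$ sums of signs, each an integer in $[-D,D]$. ∎

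**Lemma 4.** *For every derivative form and every unit vector $u$,*
$$\Lambda\ge\mathbb E_\pi N_{u,2},\qquad e_q\ge\tfrac12\,\mathbb E_\pi N_{u,1/(2q)}.$$

*Proof.* The vector $D^{-1/2}(c_a\eta_{aj})$ has norm $\|c\|$. So Properties 1 and 2, with $\alpha=2$, give $\Lambda\ge\|c\|>s$ for every $0\le s<\mathbb E_\pi N_{u,2}$.

For the second bound take $\alpha=1/(2q)$. Consider a deterministic algorithm with $q$ queries, run on $S_\eta$. Fix $a$ with $c_a\ne0$, and fix the signs of the other values. By Property 3, the decision tree of the algorithm has at most $2^{D/2}(2D+1)^{\ell q}$ reachable leaves.

Let $y\in\mathbb R^D$ be the block of the output for value $a$ at one leaf, and let $\eta_a=(\eta_{aj})_j$. If $\|y-c_a\eta_a/\sqrt D\|<|c_a|/2$, then $y\ne0$ and the angle between $y$ and $c_a\eta_a$ is less than $30^\circ$. This means
$$\operatorname{sign}(c_a)\,\langle y/\|y\|,\eta_a\rangle>\tfrac{\sqrt3}{2}\sqrt D.$$
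By Hoeffding's inequality, this event has probability at most $e^{-3D/8}$ for fixed $y$. Since $3/8>(\log2)/2$, a union bound over the leaves shows that the block misses $c_a\eta_a/\sqrt D$ by at least $|c_a|/2$, with probability $1-o(1)$.

Combining the blocks and using Property 2, the mean error over $\eta$ is at least $\|c\|/2-o(1)$. The $o(1)$ does not depend on the algorithm, so conditioning on the random seed extends the bound to randomized algorithms. Rescale the scores by $1+O(D^{-1/4})$, using Property 1, and let $D\to\infty$. This gives $e_q\ge s/2$ for every $0\le s<\mathbb E_\pi N_{u,1/(2q)}$. ∎

## C. Proof of Theorem 1

**(d) ⇒ (a), and Equation (2).** Let $y\in\mathbb R^d$ be a unit vector, and put $u_a=(\sum_{i:x_i=a}y_i^2)^{1/2}$. By Cauchy–Schwarz, followed by Jensen's inequality given $\mu$,
$$\langle y,\Phi(S,x)\rangle\le\mathrm{Lip}(S)\,\mathbb E\Big(\sum_iy_i^2v_\mu(x_i,Z_i)^2\Big)^{1/2}\le\mathrm{Lip}(S)\,\mathbb E_\pi\|uv_\mu\|_\mu.\tag{7}$$
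This proves stability and the upper bound in (2). For the lower bound, apply Lemmata 2 and 4 to $m_\mu=v_\mu\mu$ with $\alpha=2$.

**(a) ⇒ (b).** The algorithm that always returns zero has error at most $\Lambda$.

**(b) ⇒ (d).** Take a derivative form from Lemma 1, and let $N=N_{\bar u,1/(2q)}$. Lemma 4 gives $\mathbb E_\pi N\le2e_q<\infty$. By Lemma 2, $m_\mu$ is absolutely continuous with respect to $\mu$ for almost every $\mu$. Let $v$ be the density of $\pi(d\mu)m_\mu$ with respect to $\pi(d\mu)\mu$. It is jointly measurable, and (5) becomes (1).

To check integrability, let $A=\{|v_\mu|>4q\|m_\mu\|_{TV}\}$. Markov's inequality gives $\mu(A)\le1/(4q)$, so $A$ is small. Splitting $v_\mu$ over $A$ and its complement, Lemma 2 yields
$$\|v_\mu\|_\mu\le\sqrt{|\mathcal X|}\,\big(N(\mu)+4q\|m_\mu\|_{TV}\big).$$
The right side has finite expectation.

**(d) ⇒ (c).** For almost every $\mu$ the function $v_\mu^2$ is $\mu$-integrable, so its integrals over the sets in (3) tend to zero uniformly as $q\to\infty$. Dominated convergence gives $\tau_q\to0$. Now apply Theorem 2(ii), whose proof uses only (2) and (7) from this section. Let $n\to\infty$ and then $q\to\infty$.

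Finally, (c) ⇒ (b) is immediate. ∎

## D. Proof of Theorem 2

Put $\alpha=1/(2q)$. By Lemma 2, $\tau_q=\sup_u\mathbb E_\pi N_{u,\alpha}$. So part (i) is Lemma 4.

**Truncation.** Define
$$K_\mu(a)=\inf\{K\ge0:\ \mu_a(|v_\mu(a,\cdot)|>K)<\alpha\},\qquad \bar K_\mu=\max_aK_\mu(a),$$
and let $v'_\mu=v_\mu\mathbf 1_{\{|v_\mu|\le K_\mu\}}$. The set $\{|v_\mu|>K_\mu\}$ is an increasing union of small sets. By (7), replacing $v$ with $v'$ therefore changes the attribution by at most $\tau_q\mathrm{Lip}(S)$.

**Size of the threshold.** If $K_\mu(a)>0$, the set $\{|v_\mu(a,\cdot)|\ge K_\mu(a)\}$ has $\mu_a$-measure at least $\alpha$. Hence $\sqrt\alpha\,\bar K_\mu\le\|v_\mu\|_\mu=\sqrt{|\mathcal X|}\,\|\bar uv_\mu\|_\mu$. By (2),
$$K^*:=\mathbb E_\pi\bar K_\mu\le\Lambda\sqrt{2q|\mathcal X|}.$$
In the diffuse case the same set contains no atom of $\mu_a$. It then has small subsets of measure arbitrarily close to $\alpha$. So $\sqrt\alpha\,\bar K_\mu\le\sqrt{|\mathcal X|}\,N_{\bar u,\alpha}(\mu)$, and $K^*\le\tau_q\sqrt{2q|\mathcal X|}$.

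**Sampling.** If $K^*=0$, return zero. Otherwise draw $\mu$ from $\bar K_\mu\pi(d\mu)/K^*$, draw $Z\sim\mu_x$, and form the vector with entries
$$(K^*/\bar K_\mu)\,v'_\mu(x_i,Z_i)\,M_i(Z).$$
It is unbiased for the truncated method, and its norm is at most $K^*\mathrm{Lip}(S)$. The mean of $n$ independent copies therefore has expected sampling error at most $K^*\mathrm{Lip}(S)/\sqrt n$. Adding the truncation error proves (ii) and (iii). ∎

## E. Proofs of the Corollaries

Let $\psi(t)=t^2/(1+t^2)$.

**Corollary 1.** Write $\Phi$ in the form (1). Suppose that, for some $k$, it vanishes on all pure interactions of order $k$. Fix $b\in\mathcal X$. For $S\in C_c^\infty(\mathbb R^d)$, the score $S(z)\prod_{j=1}^k\psi(z_{d+j}-b)$ is such an interaction at $(x,b,\dots,b)$. Its first $d$ attributions are those that $S$ receives from the noise-adding method with weight
$$\Big(\int\psi(t-b)\,\mu_b(dt)\Big)^kv_\mu.$$
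By the cutoff argument this method is zero. By (2) its weight vanishes almost everywhere. So for almost every $\mu$ with $\|v_\mu\|_\mu\ne0$, we have $\mu_b=\delta_b$ for every $b$. Equation (1) then reduces to $c(x_i)M_i(x)$. ∎

**Corollary 2.** By Lemma 1, $\Phi_1(S,0)=\int M_1\,d\lambda$, where $\lambda=\mathbb E_\pi[m_\mu\otimes\mu\otimes\mu\otimes\cdots]$ is a finite signed measure on $\mathbb R^{\mathbb N}$. Extend $\Phi$ linearly to complex scores and take $S(z)=e^{\mathrm i\langle\xi,z\rangle}$, with $0\ne\xi\in\mathbb R^d$ and $d\ge2$. Equivariance makes $\Phi(S,0)$ a multiple of $\xi$, with a factor that depends only on $\|\xi\|$ and $d$.

Since $\Phi_1(S,0)=\mathrm i\xi_1\hat\lambda(\xi)$, the Fourier transform $\hat\lambda$ is radial where $\xi_1\ne0$, and hence everywhere by continuity. Thus $\lambda$ is invariant under orthogonal maps of finitely many coordinates. Its positive and negative parts inherit this invariance.

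The Schoenberg–Freedman theorem (see Kallenberg, 2005, Chapter 1) states that a probability measure on $\mathbb R^{\mathbb N}$ with this invariance is a mixture of the laws $\mathcal N(0,\sigma^2)^{\otimes\mathbb N}$, $\sigma\ge0$. Apply it to each nonzero part after normalization, and use (A2) for the other coordinates. ∎

**Corollary 3.** We may assume that $\Phi$ is stable. Completeness for $S(z)=z$ in dimension one gives $\mathbb E_\pi\mu(v_\mu)=1$. By (2),
$$\Lambda=\mathbb E_\pi\|v_\mu\|_\mu\ge\mathbb E_\pi\mu(v_\mu)=1.$$
Integrated Gradients attains equality. Conversely, equality forces $v_\mu$ to be a nonnegative constant $\mu$-almost everywhere, for almost every $\mu$. Absorbing this constant into $\pi$ gives $\Phi(S,\mathbf 1)=\mathbb E\,M(Z)$ for an exchangeable sequence $Z$.

Completeness in dimension one says that $Z_1$ is uniform on $[0,1]$. Completeness for $S(z)=\arctan(z_1)\,\psi(z_1-z_2)$ says that $\mathbb E[\psi(Z_1-Z_2)/(1+Z_1^2)]=0$. So all coordinates of $Z$ agree almost surely. ∎

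**Corollary 4.** If $\nu_a=\delta_a$ for all $a$, then $\Phi=0$ and every $H_a=0$. Assume otherwise, so that $\mu^r$ determines $r$.

By the formula of Owen (1972), the Shapley value of $i$ is its expected marginal contribution when each other feature is removed independently with probability $r$, and $r$ is uniform on $[0,1]$. For a Lipschitz function $h$, Fubini's theorem gives
$$h(a)-\int h\,d\nu_a=\int h'(t)\,\big(F_a(t)-\mathbf 1_{t\ge a}\big)\,dt.$$
So $\Phi$ has the derivative form in which $\pi$ is the law of $\mu^r$ and $m_{\mu,a}(dt)=(F_a(t)-\mathbf 1_{t\ge a})\,dt$. This measure is finite because $\nu_a$ has finite mean, and it has no atoms.

If $H_a=\infty$, then $m_{\mu,a}$ has no square-integrable density with respect to any $\mu^r_a$. Lemmata 2 and 4 give $\Lambda=\infty$, and Theorem 1 gives $e_q=\infty$.

If every $H_a$ is finite, the density is $v=w/r$, which proves (4). Moreover $\|uv\|_{\mu^r}^2=r^{-1}\sum_au_a^2H_a$. Equation (2) then gives $\Lambda=2\max_a\sqrt{H_a}$.

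Now let $|w|\le W$ and $q\ge2$. By (7), dropping $r<1/q$ from (4) changes the attribution of a 1-Lipschitz score by at most $\int_0^{1/q}Wr^{-1/2}dr=2W/\sqrt q$. Each repetition of the procedure in Section 5.1 is unbiased for the remaining integral and has norm at most $W\log q$. This proves the upper bound.

For the lower bound, choose $a$ and $w_0,\beta>0$ with $\nu_a(|w(a,\cdot)|\ge w_0)\ge\beta$. This set contains no atom of $\mu_a^r$. Put $\alpha=1/(2q)$, with $q$ so large that $\alpha<\beta$. For $r\ge\alpha/\beta$, the set has small subsets of $\mu_a^r$-measure arbitrarily close to $\alpha$. Taking $u$ to be the $a$-th coordinate vector in (3) gives
$$\tau_q\ge\int_{\alpha/\beta}^1\frac{w_0\sqrt\alpha}{r}\,dr=\frac{w_0\log(2\beta q)}{\sqrt{2q}}.$$
Theorem 2(i) completes the proof. ∎
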